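\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\newcommand{\C}{\mathfrak C}
\newcommand{\D}{\mathfrak D}
\newcommand{\F}{\mathfrak F}
\newcommand{\V}{\mathcal V}
\newcommand{\up}[1]{{\uparrow}_{#1}}
\newcommand{\rt}{\mathrel{{:}{\cdot}}}
\newcommand{\Triv}{\operatorname{Triv}}
\newcommand{\Ann}{\operatorname{Ann}}
\newcommand{\term}[1]{\textit{\textbf{#1}}}

\title{Homomorphism and embedding theorems for analogical proportions}
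\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reasoning by analogy carries a relationship from one domain to another, and an analogical proportion $a:b::c:d$ records that $c$ and $d$ are related in the same way as $a$ and $b$. In Anti\'c's algebraic framework every isomorphism $H$ satisfies $a:b::Ha:Hb$, whereas his Homomorphism Theorem recovers, under a side condition, only the forward half of this proportion for homomorphisms. We determine all varieties in which the full proportion holds for every embedding. They are described by a condition on terms, and they are exactly the varieties in which proportions pass to subalgebras. The condition is decidable for the variety generated by a finite algebra in a finite language. It means ``abelian of squarefree exponent'' for groups, distributivity for lattices, and von Neumann regularity of the ring for modules. We show that it is strictly stronger to require that proportions pass to extensions, and we characterize the rings whose modules meet this requirement.
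\end{abstract}

\maketitle

\section{Introduction}

\textbf{Analogical reasoning} transfers knowledge from a familiar domain to a new one, and a long tradition regards this transfer as a mapping which respects structure (Gentner, 1983). Its elementary statements are the \textbf{analogical proportions} $a:b::c:d$, read ``$a$ is to $b$ what $c$ is to $d$''. They have been modelled axiomatically by Lepage (2003), through factorizations by Stroppa and Yvon (2006), and in propositional logic by Miclet and Prade (2009). Functions which preserve boolean proportions are studied by Couceiro and Lehtonen (2024).

Anti\'c (2022a) defines proportions in arbitrary algebras, as conjunctions of four \textit{arrow} proportions. His First Isomorphism Theorem states that every isomorphism $H$ is an \textbf{analogy}, that is,
\begin{equation}\label{eq:analogy}
a:b::Ha:Hb\quad\text{for all $a,b$.}
\end{equation}
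Homomorphisms need not be analogies. The \textbf{Homomorphism Theorem} of Anti\'c (2024) gives, under a side condition, the forward arrow proportion $a\to b\rt Ha\to Hb$, but it does not address the backward one. In the same paper, isomorphisms are shown to preserve and reflect proportions. Anti\'c (2022b) studies such mappings axiomatically, and shows that analogies preserve and reflect proportions whenever the proportion relation is transitive. The \textbf{purpose of this paper} is to find out how far the full conclusion \eqref{eq:analogy} extends beyond isomorphisms.

We begin in \S\ref{s:HT} with single homomorphisms. We put the Homomorphism Theorem into an exact form covering both directions. We deduce that a homomorphism of modules, or one with an idempotent domain, is an analogy iff it satisfies a purity condition for pairs of equations. No non-trivial variety has \eqref{eq:analogy} for all of its homomorphisms, or even for all surjective ones. This leaves the embeddings.

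Our main result is the \textbf{Embedding Theorem} \ref{t:ET} in \S\ref{s:ET}. It says that the following are equivalent for an \textit{arbitrary} variety $\V$:
\begin{itemize}
\item Every embedding between members of $\V$ satisfies \eqref{eq:analogy}.
\item Every proportion in a member of $\V$ holds in each subalgebra containing its four elements.
\item For all terms $s,t$ such that the variables of $t$ occur in $s$, either $t$ lies in the subalgebra generated by $s$ in the $\V$-free algebra on these variables, or $s$ and $t$ generate a retract of that free algebra.
\end{itemize}
Moreover, these conditions hold whenever all proportions in $\V$ pass to extensions in $\V$.

In \S\ref{s:V} we evaluate the criterion for \textbf{modules, groups, and lattices}, and we show that it is \textbf{decidable} for the variety generated by a finite algebra in a finite language.

Finally, in \S\ref{s:M} we determine the rings over which all proportions in modules pass to \textbf{extensions} (Theorem \ref{t:MT}). A countable ring has this property iff it is von Neumann regular and all its prime factor rings are artinian. So the property is strictly stronger than the three conditions above. We characterize it for modules, groups, and idempotent varieties, but not for arbitrary varieties.

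Several of our tools have a history outside the theory of proportions. Purity for a bounded number of equations is known from module theory (see e.g.\ Al-Kawarit \& Couchot, 2010), and it is classical that all embeddings of modules are pure iff the ring is von Neumann regular. Myasnikov and Roman'kov (2014) relate the solvability of equations in subgroups of free groups to retracts. Flaminio and Ugolini (2025) use subalgebras and retracts of free algebras to study anti-unification. The main difficulty here is that a proportion only asserts the \textit{maximality} of certain sets of rules, so that purity has to be extracted from it by suitable test algebras.

\section{Preliminaries}\label{s:P}

We recall the framework of Anti\'c (2022a, 2024), and refer to Burris and Sankappanavar (1981) for universal algebra. Algebras $\A,\B,\ldots$ have non-empty universes $A,B,\ldots$ and a common language $L$, in which constants are symbols of rank $0$. We write $X(s)$ for the set of variables of a term $s$, and $\langle a,b,\ldots\rangle$ for the subalgebra generated by $a,b,\ldots$. In a term written $w(y)$ or $w(y,z)$, the displayed variables need not occur. Rings have an identity, and modules are left modules, with one unary operation for each scalar.

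A \term{justification} is a pair of terms $s\to t$ with $X(t)\subseteq X(s)$. It \term{justifies} the arrow $a\to b$ in $\A$ iff $a=s(\mathbf o)$ and $b=t(\mathbf o)$ for some tuple $\mathbf o$ over $A$. The set of justifications of $a\to b$ is denoted by $\up\A(a\to b)$. A justification is \term{trivial} in $\A$ iff it justifies every arrow of $\A$. We collect these in $\Triv(\A)$ and put $\Triv(\A,\B):=\Triv(\A)\cap\Triv(\B)$.

\begin{definition}\label{d:ap}
For $a,b\in A$ and $c,d\in B$, let
\[
J(d):=\up\A(a\to b)\cap\up\B(c\to d)
\]
be the set of \term{common justifications}. We call $d'\in B$ a \term{rival} of $d$ iff $J(d)\subsetneq J(d')$. The \term{arrow proportion} $a\to b\rt c\to d$ holds in $(\A,\B)$ iff
\begin{enumerate}
\item[(A1)] $d$ has no rival, and
\item[(A2)] if $J(d)=\Triv(\A,\B)$, then $\up\A(a\to b)=\up\B(c\to d)=\Triv(\A,\B)$.
\end{enumerate}
The \term{analogical proportion} $a:b::_{(\A,\B)}c:d$ holds iff
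\begin{align*}
&a\to b\rt c\to d\quad\text{and}\quad b\to a\rt d\to c\quad\text{hold in $(\A,\B)$, and}\\
&c\to d\rt a\to b\quad\text{and}\quad d\to c\rt b\to a\quad\text{hold in $(\B,\A)$.}
\end{align*}
We abbreviate $(\A,\A)$ to $\A$.
\end{definition}

Conditions (A1) and (A2) restate Definition 2 of Anti\'c (2024): either the two arrows have only trivial justifications, or $J(d)$ contains a non-trivial justification and is maximal.

\begin{definition}
A homomorphism $H:\A\to\B$
\begin{itemize}
\item is an \term{analogy} iff $a:b::_{(\A,\B)}Ha:Hb$ for all $a,b\in A$;
\item \term{preserves} proportions iff $a:b::_\A c:d$ always implies $Ha:Hb::_\B Hc:Hd$;
\item \term{reflects} proportions iff the converse implication always holds;
\item is \term{2-pure} iff $\up\A(a\to b)=\up\B(Ha\to Hb)$ for all $a,b\in A$.
\end{itemize}
A homomorphism which preserves and reflects proportions is called \term{proportional}.
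\end{definition}

Applying $H$ to a witness gives the Homomorphism Lemma of Anti\'c (2024),
\begin{equation}\label{eq:HL}
\up\A(a\to b)\subseteq\up\B(Ha\to Hb).
\end{equation}
Hence every homomorphism with a left inverse is 2-pure. The justification $x\to x$ shows that 2-pure homomorphisms are injective.

The next fact isolates the arguments behind Anti\'c's First Isomorphism Theorem and his Functional Proportion Theorem.

\begin{fact}\label{f:suff}
The arrow proportions $a\to b\rt c\to d$ and $c\to d\rt a\to b$ hold if
\begin{enumerate}
\item $\up\A(a\to b)=\up\B(c\to d)$, or
\item $b=w(a)$ and $d=w(c)$ for some term $w(x)$.
\end{enumerate}
In particular, every 2-pure homomorphism is an analogy.
\end{fact}
\begin{proof}
The first case is immediate. In the second, $x\to w(x)$ is a common justification which determines $d$ from $c$ and $b$ from $a$, so there are no rivals. If it is trivial, then $A$ and $B$ are singletons and all justifications are trivial. This gives (A2).
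\end{proof}

In groups, lattices, and modules, condition (A2) can be ignored:

\begin{lemma}[Padding Lemma]\label{l:pad}
Let $\A$ satisfy an identity $p(y,z)\approx y$ in which $z$ occurs. Then $a:b::_\A c:d$ holds iff its four arrow proportions satisfy \textup{(A1)}.
\end{lemma}
\begin{proof}
We may assume $|A|>1$, so that $y$ occurs in $p$. Replacing a term $s$ by $p(s,x)$ adds the variable $x$ without changing the values of $s$. We may therefore treat \textit{every} pair of terms as a justification. Then $s\to t$ is trivial iff $t\to s$ is.

Assume (A1) for all four arrow proportions. By symmetry, it suffices to refute the following situation: all common justifications of $a\to b$ and $c\to d$ are trivial, but $a\to b$ has a non-trivial justification $s\to t$. If $c=s(\mathbf o)$ for some $\mathbf o$, then $t(\mathbf o)$ is a rival of $d$. Otherwise $s$ is not surjective, so $y\to s$ is non-trivial for a fresh variable $y$. It justifies $b\to a$, and it justifies $d\to c'$ for any value $c'$ of $s$. As the common justifications of $b\to a$ and $d\to c$ are trivial, $c'$ is a rival of $c$ in $b\to a\rt d\to c$. Both cases contradict (A1).
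\end{proof}

\section{Homomorphism Theorem}\label{s:HT}

In this section we deal with one homomorphism at a time. We start by reading off from Definition \ref{d:ap} what each of the two directions requires.

\begin{theorem}[Exact Homomorphism Theorem]\label{t:HT}
Let $H:\A\to\B$ be a homomorphism, let $a,b\in A$, and put $P:=\up\A(a\to b)$ and $Q:=\up\B(Ha\to Hb)$.
\begin{enumerate}
\item The arrow proportion $a\to b\rt Ha\to Hb$ holds iff $P=\Triv(\A,\B)$ implies $P=Q$.
\item The arrow proportion $Ha\to Hb\rt a\to b$ holds iff the one in \textup{(1)} holds and, for all $b'\in A$,
\[
P\subseteq\up\A(a\to b')\quad\Rightarrow\quad Q\cap\up\A(a\to b')=P.
\]
\item If $Q\subseteq\up\A(a\to b')$ for some $b'\in A$, then $Ha\to Hb\rt a\to b$ holds iff $P=Q$.
\end{enumerate}
Thus $H$ is an analogy iff the condition in \textup{(2)} holds for all $a,b\in A$.
\end{theorem}
\begin{proof}
By \eqref{eq:HL}, the set of common justifications is $P$. So in both directions (A2) is the implication in (1). In the forward direction there is no rival, since every competing set is contained in $P$. In the backward direction, $b'$ is a rival iff $P\subsetneq Q\cap\up\A(a\to b')$. This gives (1) and (2), and (3) follows from (2).
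\end{proof}

\begin{remark}
The ``if'' part of (1) is what the proof of Anti\'c's Homomorphism Theorem shows. His statement measures triviality in $\A$ and $\B$ separately, and it should be read with $\Triv(\A,\B)$ instead. Indeed, map a set $\{a,b\}$ of two elements, without operations, onto a singleton. Then $P=\Triv(\A)=\emptyset$ and $Q=\Triv(\B)\neq\emptyset$, so (A2) fails.
\end{remark}

\begin{corollary}\label{c:hom}\hfill
\begin{enumerate}
\item All homomorphisms with domain $\A$ are analogies iff the one onto a one-element algebra is. This is the case if $\A$ has no proper subalgebras.
\item An endomorphism of a finite algebra is an analogy iff it is an automorphism.
\item Every non-trivial variety contains a surjective homomorphism which is not an analogy.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) For a one-element codomain, $Q$ consists of all justifications. Theorem \ref{t:HT} then says that $P\subseteq\up\A(a\to b')$ forces equality, and that $P=\Triv(\A)$ forces $P$ to contain all justifications. These two statements imply the condition of Theorem \ref{t:HT}(2) for every $H$, because $P=\Triv(\A,\B)$ implies $P=\Triv(\A)$. If $\A$ has no proper subalgebras, then Fact \ref{f:suff}(2) applies to all $a,b$.

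For (2) and (3), let $H$ be an analogy and $\rho$ an idempotent endomorphism of its domain $\A$. We claim that
\[
H\rho b=Hb\quad\Rightarrow\quad\rho b=b.
\]
Put $a:=\rho b$. Applying $\rho$ gives $P\subseteq\up\A(a\to a)$, and $x\to x$ lies in $Q\cap\up\A(a\to a)$. By Theorem \ref{t:HT}(2) it lies in $P$, so $a=b$.

(2) Automorphisms are 2-pure. If $H$ is a non-bijective endomorphism, let $\rho$ be an idempotent positive power of $H$. There is some $b\notin\rho A$ with $Hb\in\rho A$. Then $H\rho b=\rho Hb=Hb$ and $\rho b\neq b$, so $H$ is not an analogy.

(3) For $|A|>1$, apply the claim to the first projection $\A\times\A\to\A$ and to $\rho(u,v):=(u,u)$.
\end{proof}

An algebra is \term{idempotent} iff each of its elements forms a subalgebra.

\begin{theorem}[Purity Theorem]\label{t:PT}
Let $H:\A\to\B$ be a homomorphism.
\begin{enumerate}
\item If $\A$ is idempotent, or if $\A$ and $\B$ are modules, then $H$ is an analogy iff it is 2-pure.
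\item If $\A$ is a group and $\B$ is a free group of finite rank, then $H$ is an analogy iff it has a left inverse.
\end{enumerate}
\end{theorem}
\begin{proof}
The ``if'' parts follow from Fact \ref{f:suff}. Let $H$ be an analogy. If $\{e\}$ is a subalgebra of $\A$, then every justification justifies $e\to e$. So Theorem \ref{t:HT}(3) gives
\begin{equation}\label{eq:e}
\up\A(e\to b)=\up\B(He\to Hb)\quad\text{for all $b\in A$.}
\end{equation}
This settles the idempotent case.

For modules take $e=0$, and let $s\to t$ justify $Ha\to Hb$. Then $(s-s)\to s$ justifies $0\to Ha$, so \eqref{eq:e} yields a tuple $\mathbf o$ over $A$ with $s(\mathbf o)=a$. By linearity, $s\to t$ justifies $0\to H(b-t(\mathbf o))$. By \eqref{eq:e} again, there is $\mathbf u$ over $A$ with $s(\mathbf u)=0$ and $t(\mathbf u)=b-t(\mathbf o)$. Now $\mathbf o+\mathbf u$ witnesses $s\to t\in\up\A(a\to b)$.

For groups take $e=1$. Applied to $x\to x$, equation \eqref{eq:e} shows that $H$ is injective. Applied to $ww^{-1}\to w$, it shows that $HA$ is \textit{verbally closed}: an equation $w(\mathbf x)=h$ with $h\in HA$ is solvable in $HA$ whenever it is solvable in $B$. Every verbally closed subgroup of a free group of finite rank is a retract (Myasnikov \& Roman'kov, 2014, Theorem 1). Hence $H$ has a left inverse.
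\end{proof}

\section{Embedding Theorem}\label{s:ET}

We now fix a variety $\V$. We write $\F(\mathbf x)$ for its free algebra on the variables $\mathbf x=x_1,\ldots,x_n$, and we denote an element of $\F(\mathbf x)$ by any term representing it.

\begin{definition}
A justification $s\to t$ with $X(s)=\{x_1,\ldots,x_n\}$ is
\begin{itemize}
\item \term{functional} in $\V$ iff $\V$ satisfies $t\approx w(s)$ for some term $w(y)$;
\item \term{split} in $\V$ iff there are terms $\mathbf w=w_1(y,z),\ldots,w_n(y,z)$ such that $\V$ satisfies
\[
s(\mathbf w(s,t))\approx s\quad\text{and}\quad t(\mathbf w(s,t))\approx t.
\]
\end{itemize}
A term $t$ is \term{split} iff $t\to t$ is split.
\end{definition}

A justification without variables is both functional and split, so we may assume $n\geq1$ when proving these properties.

\begin{fact}\label{f:split}\hfill
\begin{enumerate}
\item Let $\C:=\langle s,t\rangle\leq\F(\mathbf x)$. Then $s\to t$ is split iff $s(\mathbf o)=s$ and $t(\mathbf o)=t$ for some $\mathbf o\in C^n$, that is, iff $\C$ is a retract of $\F(\mathbf x)$.
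\item Let $\A\leq\B\in\V$ and $a,b\in A$. A split justification of $a\to b$ in $\B$ justifies $a\to b$ in $\A$.
\end{enumerate}
\end{fact}
\begin{proof}
The elements of $\C$ have the form $w(s,t)$, and equalities in $\F(\mathbf x)$ are identities of $\V$. This gives (1). In (2), the tuple $\mathbf w(a,b)$ is a witness which lies in $A$.
\end{proof}

Our hypotheses on embeddings will be used only through the following property.

\begin{definition}
We call $\V$ \term{tight} iff the following holds whenever $\A\leq\B\in\V$, some homomorphism $\B\to\A$ exists, and $a,b\in A$. With $P:=\up\A(a\to b)$ and $Q:=\up\B(a\to b)$,
\begin{enumerate}
\item[(T1)] if $Q\subseteq\up\A(a\to b')$ for some $b'\in A$, then $P=Q$;
\item[(T2)] if $P$ is empty, then so is $Q$.
\end{enumerate}
\end{definition}

\begin{lemma}[Product Lemma]\label{l:prod}
Suppose that all embeddings in $\V$ are analogies, or that all of them reflect proportions, or that all of them preserve proportions. Then $\V$ is tight.
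\end{lemma}
\begin{proof}
In the first case, (T1) and (T2) follow from parts (3) and (1) of Theorem \ref{t:HT}. For the other two, let $g:\B\to\A$ be a homomorphism and consider
\[
\A\times\A\ \leq\ \D:=\A\times\B\ \leq\ \B\times\B.
\]
The homomorphisms $i:\A\to\D$ and $j:\B\to\D$ given by $iu:=(u,gu)$ and $ju:=(gu,u)$ have left inverses, namely the projections. Hence
\[
\up\D(ia\to ib')=\up\A(a\to b')\quad\text{for all $b'\in A$},\qquad \up\D(ja\to jb)=Q.
\]
The elements $ia,ib,ja,jb$ lie in $A\times A$. Swapping the coordinates is an automorphism of both $\A\times\A$ and $\B\times\B$, and it sends $ja,jb$ to $ia,ib$. By Fact \ref{f:suff}(1), the proportion $ja:jb::ia:ib$ holds in both squares. By reflection from the larger square, or by preservation from the smaller one, it holds in $\D$.

The common justifications of $ja\to jb\rt ia\to ib$ in $\D$ form the set $P$. In the situation of (T1), $ib'$ would be a rival unless $P=Q$. If $P$ is empty, then it equals $\Triv(\D)$, and (A2) gives $Q=P$.
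\end{proof}

\begin{lemma}\label{l:pair}
Let $\V$ be tight. If the term $s$ is split, then so is every justification $s\to t$.
\end{lemma}
\begin{proof}
Let $\B:=\F(\mathbf x)$ be free on $X(s)$, and let $\A:=\langle s,t\rangle$. As $s$ is split, there is a homomorphism $g:\B\to\langle s\rangle\leq\A$ with $gs=s$. By \eqref{eq:HL},
\[
\up\B(s\to t)\subseteq\up\A(s\to gt).
\]
So (T1) gives $\up\A(s\to t)=\up\B(s\to t)$. The latter set contains the justification $s\to t$, and Fact \ref{f:split}(1) applies.
\end{proof}

It remains to split single terms. This depends on the shape of the identities of $\V$. An identity is \term{homotypical} iff the same variables occur on both sides. We call $\V$ \term{exceptional} iff all its identities are homotypical and all symbols of $L$ have rank at most $1$.

\begin{lemma}\label{l:term}
If $\V$ is tight and not exceptional, then every term is split.
\end{lemma}
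\begin{proof}
Let $t$ have the variables $\mathbf x=x_1,\ldots,x_n$, and let $y$ be a fresh variable. We need some $\mathbf o\in\langle t\rangle^n$ with $t(\mathbf o)=t$ in $\F(\mathbf x)$. We distinguish two cases.

\textit{Case 1: $\V$ satisfies an identity $u\approx v$ with a variable $z$ occurring in $u$ but not in $v$.} Let $s$ arise from $u$ by substituting $t$ for $z$, and $y$ for all other variables. Then $s\to t$ is a justification. Put
\[
\B:=\F(\mathbf x,y)\quad\text{and}\quad\A:=\langle t,y\rangle.
\]
In $\B$ we have $s=v(y,\ldots,y)\in\langle y\rangle$. The homomorphism $g:\B\to\A$ which sends all variables to $y$ therefore fixes $s$, and $\up\B(s\to t)\subseteq\up\A(s\to gt)$. By (T1), the justification $s\to t$ justifies the arrow $s\to t$ in $\A$. In particular, $t(\mathbf u)=t$ for some $\mathbf u\in A^n$. The homomorphism $\B\to\F(\mathbf x)$ which fixes $\mathbf x$ and sends $y$ to $t$ maps $\A$ into $\langle t\rangle$. It sends $\mathbf u$ to the required tuple.

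\textit{Case 2: all identities of $\V$ are homotypical.} Then $L$ has a symbol $f$ of rank at least $2$. For $\D\in\V$, let $\D^\infty$ arise by adjoining an element $\infty$ which is the value of every operation having it as an argument (cf.\ P\l onka, 1967). A term takes the value $\infty$ iff one of its variables does. So $\D^\infty$ satisfies the homotypical identities of $\D$, and lies in $\V$. Put
\[
\B:=\F(\mathbf x)^\infty\quad\text{and}\quad\A:=\langle t\rangle^\infty.
\]
Sending each $x_i$ to $t$ and fixing $\infty$ defines a homomorphism $\B\to\A$.

By homotypicality, $t$ is not the value of a term without variables. So every justification of $\infty\to t$ in $\B$ has a variable on its right side, and hence on both sides. Consequently it justifies $\infty\to\infty$ in $\A$. Now (T1) gives $\up\A(\infty\to t)=\up\B(\infty\to t)$. The latter set contains $f(t,y,\ldots,y)\to t$, as we see by assigning $\infty$ to $y$. Hence $t(\mathbf o)=t$ for some $\mathbf o\in A^n$, and no entry of $\mathbf o$ can be $\infty$.
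\end{proof}

\begin{lemma}\label{l:unary}
If $\V$ is tight and exceptional, then every justification is functional or split.
\end{lemma}
\begin{proof}
Every term has at most one variable. Let $s\to t$ be non-functional. Then $s$ and $t$ both contain the same variable $x$, and $t\notin\langle s\rangle$ in $\F:=\F(x)$. By homotypicality, $F$ is the disjoint union of the set $K$ of values of terms without variables and the set $N$ of values of terms containing $x$. Both sets are closed under the unary operations.

Put $\C:=\langle s,t\rangle$, whose universe is $\langle s\rangle\cup\langle t\rangle$. There is a homomorphism $\F\to\C$, since $\F$ is free. The arrow $s\to t$ has a justification in $\F$, so by (T2) it has one in $\C$. Thus $s,t\in\langle u\rangle$ for some $u\in C$. As $t\notin\langle s\rangle$, we must have $u\in\langle t\rangle$. Therefore $\V$ satisfies
\begin{equation}\label{eq:w}
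s\approx w(t)\quad\text{for some term $w(y)$.}
\end{equation}

The set $S:=\langle s\rangle\cap N$ contains $s$ but not $t$, and it is closed under the unary operations. Let $\B$ be the Rees quotient of $\F$ which collapses $S$ to one element $0$, and let $\A$ be the image of $\C$. All unary operations fix $0$. Sending the image of $N$ to $0$ and fixing $K$ defines a homomorphism $\B\to\A$.

Since $t\notin K$, every justification of $0\to t$ in $\B$ has a variable on both sides, and so it justifies $0\to0$ in $\A$. By (T1), the justification $s\to t$ of $0\to t$ in $\B$ has a witness in $\A$. Lift this witness to $o\in C$. The class of $t$ is a singleton, so $t(o)=t$ in $\F$. By \eqref{eq:w}, we also have $s(o)=w(t(o))=w(t)=s$. Hence $s\to t$ is split.
\end{proof}

We can now prove the main result.

\begin{theorem}[Embedding Theorem]\label{t:ET}
For every variety $\V$, the following are equivalent:
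\begin{enumerate}
\item Every embedding $H:\A\to\B$ in $\V$ satisfies $a:b::_{(\A,\B)}Ha:Hb$ for all $a,b\in A$.
\item Every embedding in $\V$ reflects proportions.
\item Every justification is functional or split in $\V$.
\end{enumerate}
If $\V$ is not exceptional, they are also equivalent to each of the following:
\begin{enumerate}
\item[(4)] Every justification is split in $\V$.
\item[(5)] Every embedding in $\V$ is 2-pure.
\end{enumerate}
Finally, for every variety $\V$: if all embeddings in $\V$ preserve proportions, then \textup{(1)--(3)} hold, and so all embeddings in $\V$ are proportional.
\end{theorem}
\begin{proof}
By the Product Lemma \ref{l:prod}, each of (1), (2), and the hypothesis of the last sentence makes $\V$ tight. Tightness implies (4) in the non-exceptional case, by Lemmas \ref{l:pair} and \ref{l:term}. It implies (3) in the exceptional case, by Lemma \ref{l:unary}. Clearly (4) implies (3), and Facts \ref{f:split}(2) and \ref{f:suff} give $(4)\Rightarrow(5)\Rightarrow(1)$. It remains to derive (1) and (2) from (3). We may assume that $H$ is an inclusion $\A\leq\B$.

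$(3)\Rightarrow(1)$. Let $a,b\in A$. If $a\to b$ has a functional justification in $\B$, then $b=w(a)$ for a term $w$, and Fact \ref{f:suff}(2) applies. Otherwise all its justifications in $\B$ are split. Then $\up\A(a\to b)=\up\B(a\to b)$, and Fact \ref{f:suff}(1) applies. The same argument works for $b\to a$.

$(3)\Rightarrow(2)$. Let $a,b,c,d\in A$ satisfy $a:b::_\B c:d$. We may assume $|A|>1$. Consider one of the four arrow proportions, say $a\to b\rt c\to d$. If it has a functional common justification in $\B$, then it holds in $\A$ by Fact \ref{f:suff}(2). Otherwise all its common justifications in $\B$ are split, so the set $J$ of common justifications is the same in $\A$ and in $\B$. A rival in $\A$ would then be a rival in $\B$, by \eqref{eq:HL}. Thus all four arrow proportions satisfy (A1) in $\A$. We check (A2) in two cases.

Suppose $\Triv(\A)$ is empty. We only need to treat an arrow proportion as above with $J$ empty. Then $J=\Triv(\B)$, and by (A2) in $\B$ neither arrow has a justification in $\B$. So neither has one in $\A$.

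Suppose $u\to v\in\Triv(\A)$. As $|A|>1$, this justification is not functional, so it is split by some terms $\mathbf w$. Since it justifies every arrow, $\A$ satisfies
\[
u(\mathbf w(y,z))\approx y\quad\text{and}\quad v(\mathbf w(y,z))\approx z.
\]
As $|A|>1$, the variable $z$ occurs in $v(\mathbf w(y,z))$. Since $X(v)\subseteq X(u)$, it occurs in $u(\mathbf w(y,z))$ as well. The Padding Lemma \ref{l:pad} now gives $a:b::_\A c:d$.
\end{proof}

For exceptional varieties, the functional alternative in (3) cannot be dropped:

\begin{example}
Let $S$ be the Baer--Levi semigroup (see Clifford \& Preston, 1967), consisting of the injections $\mathbb N\to\mathbb N$ whose image has an infinite complement. Let $\V$ be the variety of left actions of the monoid $M:=S\cup\{\mathrm{id}\}$. Up to identities, every justification has the form $mx\to nx$ with $m,n\in M$.

If $n=\mathrm{id}$, the justification is split by $w_1(y,z):=z$. If $n\in S$, it is functional. Indeed, define $w$ as $n\circ m^{-1}$ on the image of $m$, and let it map the remaining numbers injectively into a set which misses the image of $n$ and infinitely many further numbers. Then $w\in S$ and $w\circ m=n$. So all embeddings in $\V$ are analogies.

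However, no term $mx$ with $m\in S$ is split, because $m\circ w\circ m=m$ would give $\mathrm{id}=w\circ m\in S$. By Fact \ref{f:split}(1), the inclusion $\langle mx\rangle\leq\F(x)$ is not 2-pure.
\end{example}

\section{Varieties}\label{s:V}

In this section we evaluate the criterion of the Embedding Theorem. We call a variety \term{analogical} iff it satisfies the equivalent conditions (1)--(3) of that theorem.

A ring $R$ is (von Neumann) \term{regular} iff $r\in rRr$ for all $r\in R$. We use three standard facts about regular rings (Goodearl, 1979, Chapters 1 and 2). Every matrix $T$ over $R$ satisfies $TWT=T$ for some matrix $W$. Every finitely generated right ideal is generated by an idempotent. If $R$ is not artinian, it contains infinitely many non-zero orthogonal idempotents.

\begin{theorem}\label{t:classical}\hfill
\begin{enumerate}
\item The variety of $R$-modules is analogical iff $R$ is regular.
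\item A variety of groups is analogical iff it is abelian of finite squarefree exponent.
\item A variety of lattices is analogical iff it is distributive.
\end{enumerate}
\end{theorem}
\begin{proof}
None of these varieties is exceptional, so we test whether all justifications are split.

(1) A justification in $n$ variables is given by a $2\times n$ matrix $T$. It is split iff $TWT=T$ for some $n\times2$ matrix $W$. This holds if $R$ is regular. Conversely, if the term $rx$ is split, then $r\in rRr$.

(2) If the commutator $[x,y]$ is split, then in the free group of the variety it is a commutator of two of its own powers, so it equals $1$ (cf.\ Myasnikov \& Roman'kov, 2014, Lemma 3.1). An abelian variety has the same term operations as the variety of $\mathbb Z/m\mathbb Z$-modules for some $m\geq0$, and variables can be padded in both languages. By (1), it is analogical iff $\mathbb Z/m\mathbb Z$ is regular, that is, iff $m$ is positive and squarefree.

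(3) Let $s,t$ be the two sides of the distributive law. If $s\to t$ is split, then $s=s(\mathbf o)$ and $t=t(\mathbf o)$ for some $\mathbf o$ in $\langle s,t\rangle$. A two-generated lattice is distributive, so $s=t$.

Conversely, let $s,t$ be elements of a distributive lattice $\F$. If $s\not\leq t$, choose a homomorphism $p:\F\to\{0,1\}$ with $ps=1$ and $pt=0$; otherwise let $p$ be constantly $0$. Define $q$ in the same way with $s$ and $t$ exchanged. The lattice $\{0,1\}^2$ is free on $(1,0)$ and $(0,1)$, so some homomorphism $h$ sends these to $s$ and $t$, and it sends $(0,0)$ to $s\wedge t$. Then $h\circ(p,q)$ maps $\F$ into $\langle s,t\rangle$ and fixes $s$ and $t$.
\end{proof}

\begin{proposition}\label{p:idem}
A variety of idempotent algebras is analogical iff all its embeddings are proportional.
\end{proposition}
\begin{proof}
The ``if'' part is contained in Theorem \ref{t:ET}. In an idempotent algebra, every justification justifies $c\to c$. So $d$ has no rival in $a\to b\rt c\to d$ iff ${\uparrow}(a\to b)\subseteq{\uparrow}(c\to d)$. Together with Fact \ref{f:suff}(1), this gives
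\[
a:b::c:d\quad\Leftrightarrow\quad{\uparrow}(a\to b)={\uparrow}(c\to d)\quad\text{and}\quad{\uparrow}(b\to a)={\uparrow}(d\to c).
\]
Hence 2-pure embeddings between idempotent algebras are proportional, and Theorem \ref{t:PT}(1) completes the proof.
\end{proof}

Condition (3) of Theorem \ref{t:ET} involves arbitrarily many variables. For finite algebras, the usual device of identifying variables bounds their number.

\begin{theorem}\label{t:dec}
It is decidable whether a given finite algebra in a finite language generates an analogical variety.
\end{theorem}
\begin{proof}
Let $\A$ have $q$ elements. For a justification $s\to t$, let $I\subseteq A^2$ be the set of arrows it justifies. It is functional in the variety generated by $\A$ iff some term $w$ satisfies $w(a)=b$ for all $(a,b)\in I$. It is split iff some terms $\mathbf w$ satisfy $s(\mathbf w(a,b))=a$ and $t(\mathbf w(a,b))=b$ for all $(a,b)\in I$.

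Choose one witness for each arrow in $I$, and identify two variables whenever they receive equal values in every chosen witness. The result is a justification $s'\to t'$ with at most $k:=q^{q^2}$ variables and the same set $I$. If it is functional, then so is $s\to t$. If it is split, then so is $s\to t$: we use the same term $w_i$ for variables that were identified.

It thus suffices to test justifications in $k$ fixed variables. For a term $s$ in these variables, only the operation $s^\A:A^k\to A$ and the set $X(s)$ matter. There are finitely many such pairs, and they can be computed by closing under the basic operations. The same holds for the unary and binary term operations needed in the test.
\end{proof}

\section{Modules}\label{s:M}

In an analogical variety, proportions pass to subalgebras. An extension, on the other hand, may contain new rivals. In this section we determine the rings over which new rivals never destroy a proportion. For elements $a,b$ of an $R$-module, put
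\[
\Ann(a,b):=\{(r,r')\in R^2\mid ra+r'b=0\}.
\]

\begin{lemma}\label{l:ann}
In a module over a regular ring, $d'$ is a rival of $d$ in $a\to b\rt c\to d$ iff
\[
\Ann(a,b)\cap\Ann(c,d)\ \subsetneq\ \Ann(a,b)\cap\Ann(c,d').
\]
\end{lemma}
\begin{proof}
View an arrow as a column $v$ with two entries. A justification with matrix $T=TWT$ justifies $v$ iff $(1-TW)v=0$, which is a pair of linear equations. Conversely, let $U=UWU$ be a row of length two. Then $Uv=0$ iff the justification with matrix $1-WU$ justifies $v$. So inclusions between sets of common justifications are equivalent to the corresponding inclusions between sets of common equations.
\end{proof}

\begin{definition}
A submodule $N$ of $M$ is \term{anchored} in $M$ iff some homomorphism $M\to N$ fixes a non-zero element of $N$.
\end{definition}

For example, $N$ is anchored if it contains a non-zero direct summand of $M$. If $N$ is not anchored in $M$, then none of its submodules is.

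\begin{lemma}\label{l:absorb}
Let $R$ be regular, and let $N\neq0$ be a submodule of $M=Rm$ which is not anchored. Then there are $0\neq n\in N$ and $e\in R$ with $en=n$ and $em=0$. In particular, $Rn\oplus M$ is generated by $(n,m)$.
\end{lemma}
\begin{proof}
Choose $u\in R$ with $0\neq um\in N$, and $v\in R$ with $uvu=u$. If every scalar annihilating $m$ annihilated $N$, then $rm\mapsto rvum$ would be a well-defined homomorphism $M\to N$ fixing $um$. So there are $r\in R$ and $n_0\in N$ with $rm=0$ and $rn_0\neq0$. Write $r=rr'r$, and put $e:=r'r$ and $n:=en_0$. Then $e^2=e$, $em=0$, $en=n$, and $rn=rn_0\neq0$. Finally, $e(n,m)=(n,0)$ and $(1-e)(n,m)=(0,m)$.
\end{proof}

\begin{theorem}[Module Theorem]\label{t:MT}
For every ring $R$, the following are equivalent:
\begin{enumerate}
\item Every embedding of $R$-modules preserves proportions.
\item Every embedding of $R$-modules is proportional.
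\item $R$ is regular, and every non-zero submodule of a cyclic $R$-module is anchored in it.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorems \ref{t:ET} and \ref{t:classical}, conditions (1) and (2) are equivalent and make $R$ regular. So let $R$ be regular. By the Padding Lemma \ref{l:pad} we only have to look at rivals, which are described by Lemma \ref{l:ann}.

$(3)\Rightarrow(1)$. Let $A\leq B$ and $a,b,c,d\in A$, and let $d'\in B$ be a rival of $d$ in $a\to b\rt c\to d$. We construct a rival in $A$. Put
\[
\alpha:=(a,c),\qquad\beta:=(b,d),\qquad U:=R\alpha+R\beta\leq A\oplus A.
\]
The relations between $\alpha$ and $\beta$ form the set $K:=\Ann(a,b)\cap\Ann(c,d)$. Since $K\subseteq\Ann(c,d')$, there is a homomorphism $\psi:U\to B$ with $\psi\alpha=0$ and $\psi\beta=d-d'$.

Choose $(r,r')\in\Ann(a,b)\cap\Ann(c,d')$ outside $K$, and put $\zeta:=r\alpha+r'\beta$. Then $\zeta=(0,rc+r'd)$ is non-zero and $\psi\zeta=r'(d-d')=rc+r'd$. So $\psi$ is injective on $R\zeta$, and therefore $R\zeta\cap R\alpha=0$. Thus $R\zeta$ embeds into the cyclic module $U/R\alpha$. By (3), there is a homomorphism $h:U\to R\zeta$ which annihilates $\alpha$ and fixes some non-zero $\eta\in R\zeta$.

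Let $\pi:U\to A$ be the second projection, and put $\varphi:=\pi-\pi h$ and $d'':=\varphi\beta\in A$. As $\varphi\alpha=c$, we have $K\subseteq\Ann(c,d'')$. Write $\eta=u\alpha+u'\beta$. Since $\eta$ is a non-zero element of $0\oplus A$, the pair $(u,u')$ lies in $\Ann(a,b)$ but not in $K$. Since $\varphi\eta=0$, it lies in $\Ann(c,d'')$. So $d''$ is a rival in $A$. The same argument applies to the other three arrow proportions.

$(1)\Rightarrow(3)$. Suppose that $N\neq0$ is not anchored in $M=Rm$, and take $n$ and $e$ from Lemma \ref{l:absorb}. Put $A:=Rn\oplus M$ and $B:=M\oplus M$, and
\[
a:=(0,n),\qquad b:=(0,m),\qquad c:=(n,n),\qquad d:=(n,m).
\]
We show that $a:b::c:d$ holds in $A$ and fails in $B$.

The projection $p$ of $A$ onto $0\oplus M$ sends $c,d$ to $a,b$. Hence $\Ann(c,d)\subseteq\Ann(a,b)$, and there are no rivals in $c\to d\rt a\to b$ and $d\to c\rt b\to a$. As $A=Rd$, we have $c=rd$ for some $r\in R$, and applying $p$ gives $a=rb$. So $b\to a\rt d\to c$ holds by Fact \ref{f:suff}(2).

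Suppose that $d'\in A$ is a rival in $a\to b\rt c\to d$. Then $\Ann(c,d)\subseteq\Ann(c,d')$, so there is an endomorphism $\varphi$ of $A$ with $\varphi c=c$ and $\varphi d=d'$. The strict inclusion in Lemma \ref{l:ann} provides a non-zero element of $A$ annihilated by both $p$ and $\varphi$. It has the form $(n',0)$ with $0\neq n'\in Rn$. Since $(n',n')\in Rc$ is fixed by $\varphi$, we get $\varphi(0,n')=(n',n')$. Sending $m'\in M$ to the first coordinate of $\varphi(0,m')$ is thus a homomorphism $M\to N$ which fixes $n'$, a contradiction. So the proportion holds in $A$.

In $B$, the element $d':=(m,m)$ satisfies $\Ann(c,d')=\Ann(a,b)$. This set properly contains $\Ann(c,d)$, because $eb=0\neq ed$. So $d'$ is a rival of $d$.
\end{proof}

We now compare condition (3) with familiar properties of rings. The connection between artinian factor rings and injective simple modules is classical (see Goodearl, 1979, Chapter 6); we include the argument for the part we need.

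\begin{corollary}\label{c:rings}
For a regular ring $R$, consider the following conditions:
\begin{enumerate}
\item All prime factor rings of $R$ are artinian.
\item Every embedding of $R$-modules is proportional.
\item Every simple $R$-module is injective.
\end{enumerate}
Then $(1)\Rightarrow(2)\Rightarrow(3)$. If $R$ is countable, all three are equivalent.
\end{corollary}
\begin{proof}
$(1)\Rightarrow(2)$. Suppose that $N_0\neq0$ is not anchored in a cyclic module $M_0$. Lemma \ref{l:absorb} gives a non-zero cyclic $N_1\leq N_0$ such that $M_1:=N_1\oplus M_0$ is cyclic. The copy of $N_1$ inside the summand $M_0$ is not anchored in $M_1$, as we see by restricting homomorphisms to $M_0$. Iterating, we obtain non-zero cyclic modules $N_1\geq N_2\geq\cdots$ such that $N_1\oplus\cdots\oplus N_k$ is cyclic for every $k$.

If $I$ is an ideal with $IN_k=N_k$, then $IN_\ell=N_\ell$ for all $\ell\geq k$. Indeed, write $n\in N_\ell$ as $\sum r_in_i$ with $r_i\in I$. Then $n=fn$ for an idempotent generator $f\in I$ of the right ideal $\sum r_iR$.

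Since each $N_k$ is cyclic, Zorn's Lemma gives an ideal $I$ which is maximal with the property that $IN_k\neq N_k$ for all $k$. It is proper. If the ideals $I_1,I_2$ properly contain $I$, then $I_1N_\ell=I_2N_\ell=N_\ell$ for large $\ell$, whence $I_1I_2\not\subseteq I$. So $I$ is prime, and $R/I$ has finite length by (1). But for every $k$, the cyclic $R/I$-module $\bigoplus_{j\leq k}N_j/IN_j$ has length at least $k$, a contradiction. Now apply Theorem \ref{t:MT}.

$(2)\Rightarrow(3)$. Let $S$ be simple, and let $m\neq0$ lie in its injective hull. Then $S$ is an essential submodule of $Rm$, and it is anchored by Theorem \ref{t:MT}. A homomorphism $Rm\to S$ which is non-zero on $S$ is injective, so $m\in S$.

$(3)\Rightarrow(1)$ for countable $R$. The hypotheses pass to factor rings, so suppose that $R$ is prime and not artinian. Take non-zero orthogonal idempotents $e_1,e_2,\ldots$. By primeness, we can choose $g_1:=e_1$ and $0\neq g_{k+1}\in g_kRe_{k+1}$. The left annihilators of the $g_k$ form an ascending chain of proper left ideals, so they all lie in one maximal left ideal $\mathfrak m$. Put $S:=R/\mathfrak m$. If $g_kvg_k=g_k$, then $1-g_kv\in\mathfrak m$. Hence $g_kS\neq0$, and so $e_kS\neq0$. Therefore
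\[
\operatorname{Hom}\Bigl(\bigoplus_kRe_k,S\Bigr)\cong\prod_ke_kS
\]
is uncountable, whereas $\operatorname{Hom}(R,S)\cong S$ is countable. So $S$ is not injective.
\end{proof}

Condition (1) holds for commutative regular rings, whose prime factor rings are fields. By Theorem \ref{t:classical} and its proof, all embeddings in an analogical variety of groups are therefore proportional. For modules this can fail:

\begin{example}\label{e:sep}
Let $R$ consist of the $\mathbb N\times\mathbb N$ matrices over a finite field $k$ which differ from a scalar matrix in finitely many entries. It is a countable union of a chain of rings isomorphic to $M_n(k)\times k$, so it is countable and regular. It is not artinian. It is prime, since every non-zero ideal contains all matrix units. By Theorem \ref{t:classical}, every embedding of $R$-modules is an analogy and reflects proportions. By Corollary \ref{c:rings}, some embedding does not preserve them.
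\end{example}

\section{Conclusion}

We have determined the varieties in which the Homomorphism Theorem can be strengthened to the full proportion $a:b::Ha:Hb$ for all embeddings, and we have seen that they are exactly the varieties in which proportions pass to subalgebras. We close with some directions for further work.

The Embedding Theorem \ref{t:ET} gives a necessary condition for all embeddings to preserve proportions, and Example \ref{e:sep} shows that it is not sufficient. It would be desirable to have a \textbf{criterion for preservation in arbitrary varieties} which contains Proposition \ref{p:idem} and Theorem \ref{t:MT}.

The Purity Theorem \ref{t:PT} treats group homomorphisms only when the codomain is free of finite rank. We do not know whether every homomorphism which is an \textbf{analogy between groups} is 2-pure.

Finally, the proof of Lemma \ref{l:term} introduces a fresh variable and may repeat old ones. It therefore does not carry over directly to the \textbf{$(k,\ell)$-fragments} of Anti\'c (2024), for which the corresponding classification remains to be found.

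\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Al-Kawarit, W., \& Couchot, F. (2010). Comparison of some purities, flatnesses and injectivities. arXiv:1002.0238.

Anti\'c, C. (2022a). Analogical proportions. \textit{Annals of Mathematics and Artificial Intelligence}, 90(6), 595--644.

Anti\'c, C. (2022b). Proportoids. arXiv:2210.01751.

Anti\'c, C. (2024). Analogical proportions II. arXiv:2405.13461.

Burris, S., \& Sankappanavar, H. P. (1981). \textit{A Course in Universal Algebra}. Springer.

Clifford, A. H., \& Preston, G. B. (1967). \textit{The Algebraic Theory of Semigroups, Vol.\ II}. American Mathematical Society.

Couceiro, M., \& Lehtonen, E. (2024). Galois theory for analogical classifiers. \textit{Annals of Mathematics and Artificial Intelligence}, 92. arXiv:2205.04593.

Flaminio, T., \& Ugolini, S. (2025). Generalization of terms via universal algebra. arXiv:2502.18259.

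Gentner, D. (1983). Structure-mapping: A theoretical framework for analogy. \textit{Cognitive Science}, 7(2), 155--170.

Goodearl, K. R. (1979). \textit{Von Neumann Regular Rings}. Pitman.

Lepage, Y. (2003). \textit{De l'analogie rendant compte de la commutation en linguistique}. Habilitation thesis, Universit\'e Joseph Fourier, Grenoble.

Miclet, L., \& Prade, H. (2009). Handling analogical proportions in classical logic and fuzzy logics settings. In \textit{ECSQARU 2009}, LNCS 5590. Springer.

Myasnikov, A., \& Roman'kov, V. (2014). Verbally closed subgroups of free groups. \textit{Journal of Group Theory}, 17, 29--40. arXiv:1201.0497.

P\l onka, J. (1967). On a method of construction of abstract algebras. \textit{Fundamenta Mathematicae}, 61, 183--189.

Stroppa, N., \& Yvon, F. (2006). Du quatri\`eme de proportion comme principe inductif: une proposition et son application \`a l'apprentissage de la morphologie. \textit{Traitement Automatique des Langues}, 47.

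\endgroup

\end{document}
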